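# Worst-Case Loss of Exact Successive Bipartitioning for K-Way Ratio Cuts

Claude

*Autonomous unpublished manuscript*

***Abstract*—A k-way partition is often built by splitting one part in two, k − 1 times. We ask how much this strategy loses under the k-way ratio-cut cost metric when every split is the best one available. The worst-case ratio to the optimum is exactly k − 1. The upper bound holds for weighted hypergraphs with arbitrary vertex sizes. It is approached by graphs on which the directional cosines of the spectral embedding identify the cheaper partition. For large k, a loss proportional to k persists when the eigenvalue lower bound is nearly attained and the gap after the kth eigenvalue is arbitrarily large. We also analyze two variants on graphs, again with exact splits. If each part is split as an induced subgraph, the worst-case ratio is of order 2^k. If the cost metric is the cluster ratio of Yeh, Cheng, and Lin, the ratio is at most 6.**

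***Index Terms*—Multiway partitioning, ratio-cut metric, recursive bipartitioning, greedy splitting, approximation ratio, spectral method.**

## I. Introduction

The ratio-cut metric [2] weighs the edges cut by a partition against the sizes of its parts, so that the sizes need not be prescribed. Chan, Schlag, and Zien [1] extended it from two parts to k parts. Methods for the k-way problem fall into two classes:

1) *Direct methods* form all k parts at once. The method of [1] embeds the vertices using k eigenvectors of the Laplacian and groups them by direction.
2) *Successive methods* apply a two-way partitioner repeatedly and never undo a cut [3], [4].

The case for a direct method in [1] includes a 14-node graph whose best bipartition cannot be refined to its best 3-way partition. It also includes experiments in which the direct method gains about 12%. These experiments combine two sources of error: the individual splits are heuristic, and even a perfect split may obstruct later ones. A better two-way partitioner reduces the first error. How large is the second?

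To isolate it, we assume throughout that every split is optimal. Finding such a split is NP-hard, so our bounds concern the strategy of splitting and do not give a polynomial-time algorithm. There are three main results:

1) the worst-case ratio of successive bipartitioning is exactly k − 1, for graphs and for hypergraphs (Theorems 1 and 2);
2) for large k, the loss can be proportional to k even when the spectrum has an arbitrarily large gap and nearly certifies the optimum (Theorem 3); and
3) on graphs, the ratio lies between $2^{k-2}$ and $2^{k-1}-1$ if previously cut edges are discarded, but is at most 6 under the other k-way metric discussed in [1] (Theorems 4 and 5).

## II. Problem Formulation

An instance is a hypergraph on a vertex set $\mathcal V$, with nonnegative net weights and positive vertex sizes. In a graph every net has two pins. For $S\subseteq\mathcal V$, let $|S|$ be the total size of $S$, and let $E(S)$ be the total weight of the nets with pins both inside and outside $S$. For nonempty $S$ put $\phi(S)=E(S)/|S|$. The cost of a partition $\mathcal P=\{P_1,\dots,P_k\}$ into nonempty parts is

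$$cost(\mathcal P)=\sum_{i=1}^k\phi(P_i),\tag{1}$$

and $OPT_k$ denotes its minimum. We assume that $k\ge2$ and that there are at least $k$ vertices. Unit sizes give the metric of [1]. Sizes equal to the degrees give the normalized cut [4].

For a graph with Laplacian $Q$ and diagonal matrix of sizes $\Sigma$, let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\tilde Q=\Sigma^{-1/2}Q\Sigma^{-1/2}$. The lower bound of [1], stated there for unit sizes, is $OPT_k\ge\lambda_1+\cdots+\lambda_k$. Let the columns of $V$ be the first $k$ orthonormal eigenvectors. The *directional cosine* $\hat P_{ij}$ is the cosine of the angle between rows $i$ and $j$ of $V$. In [1], $\hat P$ serves as an estimate of the *partition matrix*, whose $ij$ entry is 1 if vertices $i$ and $j$ share a part and 0 otherwise.

A *split* of a set $P$ is a partition of $P$ into nonempty sets $A$ and $B$. Its *increment* is $\phi(A)+\phi(B)-\phi(P)$. Let $\Delta(P)$ be the smallest increment, with $\Delta(P)=\infty$ for a single vertex, and call a split attaining it *optimal*.

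Algorithm **SB** starts from $\{\mathcal V\}$. At each step it applies an optimal split to a part with smallest $\Delta$. Thus each step produces the cheapest refinement with one more part. We write $SB_k$ for the cost after $k-1$ steps. All our statements hold however ties are broken.

Greedy splitting is well understood when the sizes play no role. Saran and Vazirani [6] proved the ratio $2-2/k$ for the minimum k-cut, and Xiao, Cai, and Yao [7] found the exact ratio when a step may create several parts. Zhao, Nagamochi, and Ibaraki [8] treated sums of a nonnegative submodular function over the parts and obtained the ratio $k-1$. Their theorem does not apply to (1), since $\phi$ is not submodular.

When equal sizes are prescribed, Simon and Teng [9] showed that the loss can grow with the number of vertices; see [10] for hypergraphs. Recursive sparse cuts also have guarantees when the number of parts is free [11], or when the objective scores a whole hierarchy [12]. The rule of SB, applied to the edges of a tree, is used as a heuristic for the normalized cut in [14].

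The closest earlier result that we know is due to Tanaka [13, proof of Theorem 2]. He splits induced subgraphs by exact Cheeger cuts and shows that $\max_i\phi(P_i)$ is then within a factor $3^k$ of its optimum. We adapt his argument in Section V-A. We know of no earlier subexponential guarantee, in terms of $k$ alone, for successive bipartitioning under (1).

We use three properties of $E$. For all sets $S,T$ and all disjoint sets $T_1,T_2,T_3$,

$$E(S\cup T)+E(S\cap T)\le E(S)+E(T),\tag{2}$$

$$E(S\setminus T)+E(T\setminus S)\le E(S)+E(T),\tag{3}$$

$$\sum_{i<j}E(T_i\cup T_j)\le\sum_iE(T_i)+E(T_1\cup T_2\cup T_3).\tag{4}$$

The first two are standard. For (4), consider a net of unit weight meeting one, two, or three of the $T_i$. If it has a pin outside their union, it contributes 2, 3, 3 to the left side and 2, 3, 4 to the right side, respectively. Otherwise it contributes 0, 2, 3 to both sides.

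## III. Successive Ratio-Cut Bipartitioning

This section proves the upper bound. We first show that SB takes its increments in sorted order. We then bound the damage that one optimal split can do to a cluster. Finally, we distribute the clusters between the two sides of the split and use induction.

### A. The Order of the Splits

*Lemma 1:* If $(A,B)$ is an optimal split of $P$, then $\Delta(A)\ge\Delta(P)$ and $\Delta(B)\ge\Delta(P)$.

*Proof:* By symmetry it suffices to treat $A$, and we may assume that $A$ has at least two vertices. Let $(T_1,T_2)$ be an optimal split of $A$, and put $T_3=B$, $p=|P|$, and $\sigma=\phi(A)+\phi(B)$. For each $i$ we have $\sigma\le\phi(T_i)+\phi(P\setminus T_i)$. Average these three inequalities with the weights $(p-|T_i|)/(2p)$, which sum to 1. By (4),

$$\sigma\le\frac12\sum_i\phi(T_i)+\frac1{2p}\sum_i\bigl(E(P\setminus T_i)-E(T_i)\bigr)\le\frac12\sum_i\phi(T_i)+\frac12\phi(P).$$

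Since $\sum_i\phi(T_i)=\sigma+\Delta(A)$, this gives $\sigma-\phi(P)\le\Delta(A)$. □

Fix a run of SB. Choose an optimal split for every set of two or more vertices, agreeing with the splits used in the run. Repeated splitting defines a binary tree with root $P$ for every nonempty set $P$. Let $F_P(N)$ be the sum of the $N$ smallest values of $\Delta$ at the internal nodes of this tree, with $F_P(0)=0$.

By Lemma 1, each step of SB takes a smallest value among all internal nodes not yet split. Since $\phi(\mathcal V)=0$,

$$SB_k=F_{\mathcal V}(k-1).\tag{5}$$

If $(A,B)$ is the chosen split of $P$, and $A$ and $B$ have more than $u$ and $v$ vertices respectively, then

$$F_P(u+v+1)\le\Delta(P)+F_A(u)+F_B(v).\tag{6}$$

By (5), $SB_k/(k-1)$ is nondecreasing in $k$. Up to a factor independent of $k$, this is the scaled cost of [1]. In [1, Table II], the cost reported for successive spectral bipartitioning falls from $k=2$ to $k=5$ on four benchmarks. Those runs must therefore contain steps that are not optimal.

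### B. Effect of One Split on a Cluster

For nonempty $S\subseteq P$, define the *charge* and the *count* of $S$ in $P$ by

$$c_P(S)=\phi(S)+\frac{|S|}{|P|}\,\phi(P),\qquad \nu_P(S)=1-\frac{|S|}{|P|}.$$

The charge adds to the cost of $S$ a share of the cost already incurred by $P$. The count is near 1 for a small cluster, and it is 0 for a cluster that fills $P$ and so offers no split.

Let $(A,B)$ be an optimal split of $P$, and let $a,b,p$ be the sizes of $A,B,P$. Write $\sigma=\phi(A)+\phi(B)$ and $\Delta=\Delta(P)=\sigma-\phi(P)$. Put

$$\tau=\phi(A)-\frac{\sigma a}{p}=\frac{\sigma b}{p}-\phi(B),\qquad \mu_A=\Delta+\tau,\qquad \mu_B=\Delta-\tau,$$

$$h(S)=c_P(S)-\Delta\,\nu_P(S)=\phi(S)+\frac{\sigma|S|}{p}-\Delta.\tag{7}$$

Interchanging $A$ and $B$ changes the sign of $\tau$ and interchanges $\mu_A$ and $\mu_B$. The next lemma therefore also holds with the two sides interchanged.

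*Lemma 2:* Let $S\subseteq P$ be nonempty. Then

1) $h(S)\ge0$.
2) $0\le\mu_B\le2\sigma a/p$.
3) If $X=S\cap A$ is nonempty and $q=|X|/|S|$, then

$$c_A(X)\le\frac{h(S)}q+\nu_A(X)\Bigl(\Delta+\frac{1-q}{q}\,\mu_B\Bigr)+\frac{|X|}{a}\,\mu_A.$$

*Proof:* Let $s=|S|$.

For 1), note that $h(P)=2\phi(P)\ge0$. If $S\ne P$, then (3) gives $E(P\setminus S)\le E(P)+E(S)$, so

$$\sigma\le\phi(S)+\frac{E(P)+E(S)}{p-s}.\tag{8}$$

Multiplying by $1-s/p$ gives $\sigma(1-s/p)\le\phi(S)+\phi(P)$, which is $h(S)\ge0$.

For 2), expanding the definition gives

$$p\mu_B=2a\,\phi(B)+\bigl(E(A)+E(B)-E(P)\bigr).$$

By (2) and (3), the expression in parentheses lies between 0 and $2E(A)=2a\,\phi(A)$.

For 3), put $x=|X|$, $y=s-x$, and $e=E(S)-E(X)$. By (2) and (3),

$$E(A\cup S)\le E(A)+e,\qquad E(B\setminus S)\le E(B)+e.$$

If $y<b$, then $(A\cup S,\,B\setminus S)$ is a split of $P$. Comparing it with the optimal split gives

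$$\frac{e-y\,\phi(A)}{a+y}+\frac{e+y\,\phi(B)}{b-y}\ge0.$$

Clearing denominators and using $p\tau=b\,\phi(A)-a\,\phi(B)$, we obtain

$$e\ge\tau y-\sigma y^2/p.\tag{9}$$

If $y=b$, then (9) reads $e\ge-E(B)$, which follows from $E(B\setminus S)\le E(B)+e$. So (9) holds in both cases.

By (7), $E(S)=s\,(h(S)+\Delta-\sigma s/p)$. Substitute this and (9) into $E(X)=E(S)-e$, and divide by $x$. Since $s^2-y^2=x(x+2y)$,

$$\phi(X)\le\frac{h(S)}q+\Delta+\frac yx\,\mu_B-\frac{\sigma x}p-\frac{2\sigma y}p.$$

Add $x\,\phi(A)/a$ to both sides and use $\phi(A)-\sigma a/p=\mu_A-\Delta$:

$$c_A(X)\le\frac{h(S)}q+\nu_A(X)\,\Delta+\frac xa\,\mu_A+\frac yx\,\mu_B-\frac{2\sigma y}p.$$

By 2), $2\sigma y/p\ge\mu_B\,y/a$. The last two terms therefore total at most $\nu_A(X)(y/x)\mu_B$, and $y/x=(1-q)/q$. □

### C. An Upper Bound on the Cost

A split may cut every cluster of the optimal partition. By Lemma 2, a piece holding a fraction $q$ of a cluster inherits $h(S)$ multiplied by $1/q$, and such factors could compound down the tree. We prevent this by choosing how many splits to make on each side. A side that receives $u$ of the $N$ splits will use only pieces with $q\ge u/N$.

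*Lemma 3:* Let $N\ge0$, and let $S_0,\dots,S_N$ be disjoint nonempty subsets of $P$. There are weights $\omega_i\in[0,N]$ such that

$$\sum_i\omega_i\,\nu_P(S_i)=N^2\qquad\text{and}\qquad F_P(N)\le\sum_i\omega_i\,c_P(S_i).$$

*Proof:* We use induction on $N$. The case $N=0$ is trivial. Let $N\ge1$, let $(A,B)$ be the chosen split of $P$, and keep the notation of Lemma 2.

Put $q_i=|S_i\cap A|/|S_i|$, and number the sets so that $q_0\ge\cdots\ge q_N$. Let $u$ be the largest index in $\{0,\dots,N-1\}$ with $q_u\ge u/N$. Set

$$v=N-1-u,\qquad q=\min\{q_u,\,(u+1)/N\}.$$

Then $q\ge u/N$ and $1-q\ge v/N$. We have $q_i\ge q$ for $i\le u$. If $v\ge1$, the maximality of $u$ also gives $q_i\le q$ for $i>u$. Define

$$\ell_i=\frac uq\quad(i\le u),\qquad \ell_i=\frac v{1-q}\quad(i>u),$$

where a fraction with numerator 0 is read as 0. Every $\ell_i$ lies in $[0,N]$.

Suppose that $u\ge1$. The sets $X_i=S_i\cap A$ with $i\le u$ are then nonempty. The induction hypothesis gives weights $\omega_i'\in[0,u]$ with

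$$\sum_{i\le u}\omega_i'\,\nu_A(X_i)=u^2,\qquad F_A(u)\le\sum_{i\le u}\omega_i'\,c_A(X_i).$$

Apply Lemma 2 to each charge, and use

$$\frac{\omega_i'}{q_i}\le\ell_i,\qquad \frac{1-q_i}{q_i}\le\frac{v+1}u,\qquad \sum_{i\le u}\omega_i'\,\frac{|X_i|}a\le u.$$

Since $h(S_i)$, $\mu_A$, and $\mu_B$ are nonnegative, the result is

$$F_A(u)\le\sum_{i\le u}\ell_i\,h(S_i)+u^2\Delta+u(v+1)\mu_B+u\mu_A.$$

This also holds for $u=0$, when both sides vanish. The same argument for the $v+1$ sets $S_i\cap B$ with $i>u$ gives

$$F_B(v)\le\sum_{i>u}\ell_i\,h(S_i)+v^2\Delta+v(u+1)\mu_A+v\mu_B.$$

Insert both bounds into (6). Each of $\mu_A$ and $\mu_B$ has coefficient $uv+u+v$, and $\mu_A+\mu_B=2\Delta$. The total coefficient of $\Delta$ is therefore $1+u^2+v^2+2(uv+u+v)=N^2$, so

$$F_P(N)\le N^2\Delta+\sum_i\ell_i\,h(S_i).\tag{10}$$

Next we check that $\sum_i\ell_i\le N^2$. If $u=0$ or $v=0$, at most $N$ terms are nonzero, and each is at most $N$. Otherwise

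$$\sum_i\ell_i=\frac{u(u+1)}q+\frac{v(v+1)}{1-q}.$$

This is convex in $q$ and equals $N^2$ at both ends of the interval $[u/N,(u+1)/N]$, which contains $q$.

Each count is at most 1, and disjointness gives $\sum_i\nu_P(S_i)\ge N$. Hence

$$\sum_i\ell_i\,\nu_P(S_i)\le N^2\le\sum_iN\,\nu_P(S_i).$$

By continuity there are $\omega_i\in[\ell_i,N]$ with $\sum_i\omega_i\,\nu_P(S_i)=N^2$. Since $h(S_i)\ge0$, (10) yields

$$F_P(N)\le\sum_i\omega_i\bigl(\Delta\,\nu_P(S_i)+h(S_i)\bigr)=\sum_i\omega_i\,c_P(S_i).\qquad\square$$

*Theorem 1:* In any weighted hypergraph with positive vertex sizes, and for any $k$ disjoint nonempty sets $S_1,\dots,S_k$,

$$SB_k\le(k-1)\sum_{i=1}^k\phi(S_i).$$

In particular, $SB_k\le(k-1)\,OPT_k$.

*Proof:* Apply Lemma 3 with $P=\mathcal V$ and $N=k-1$. Since $\phi(\mathcal V)=0$, the charge of $S_i$ is $\phi(S_i)$. Now use (5). □

## IV. Worst-Case Graphs

Our examples are graphs with rational vertex sizes. They convert as follows to the unit-size setting of [1]. Scale the sizes to integers. Replace each vertex of size $s$ by a block of $s$ unit vertices, joined pairwise by edges of weight $L$. Spread the weight of each original edge evenly over all pairs between its two blocks.

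Unions of blocks keep their sizes and cut weights, while a set that cuts a block has $\phi\ge L/|\mathcal V|$. For large $L$, neither an optimal partition nor the first $k-1$ steps of SB cut a block. Vectors constant on blocks form an invariant subspace of the new Laplacian, and they reproduce the original eigenvalues and directional cosines. All other eigenvalues are at least $L$.

For integer sizes and weights, the cost ratios can also be realized by simple unweighted graphs. Replace a vertex of size $s$ by a clique on $Ls$ vertices, and an edge of weight $w$ by $w$ distinct edges. For unions of cliques, $\phi$ is divided by $L$. A set that cuts a clique has $\phi\ge(L-1)/(L|\mathcal V|)$, where $|\mathcal V|$ is the original total size. Again no clique is cut when $L$ is large. Both conversions also apply to the algorithm of Section V-A.

### A. Bipartitioning Versus Directional Cosines

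For $k=2$, SB is optimal. For larger $k$, its early splits can slice a small cluster into $k-1$ pieces at almost no immediate cost.

*Theorem 2:* For every $k\ge3$ and $\varepsilon>0$, there are a graph and a $k$-way partition $\mathcal S$ such that

$$SB_k>(k-1-\varepsilon)\,cost(\mathcal S),$$

and every entry of $\hat P$ is within $\varepsilon$ of the corresponding entry of the partition matrix of $\mathcal S$.

*Proof:* Let $m=k-1$, and let $W$ and $M$ be positive integers. The graph is a ladder with vertices $g_t$ of size $M^{m+1-t}$ and $z_t$ of size 1, for $1\le t\le m$. Its edges are:

- $g_tg_{t+1}$, of weight $2W$;
- $z_tz_{t+1}$, of weight $W$;
- the rungs $g_tz_t$, of weight $W+1$ for $t\in\{1,m\}$ and weight 1 otherwise.

We let $M\to\infty$ with $k$ and $W$ fixed. Put $R_t=\{g_j,z_j:j\ge t\}$.

Let $t<m$, and consider the sets $A\subseteq R_t$ with $g_t\notin A$ and $g_{t+1}\in A$. One of them is $R_{t+1}$, with $E(R_{t+1})=3W$. We claim that every other one has $E(A)\ge3W+1$. The edge $g_tg_{t+1}$ is always cut. If $A$ omits some $g_j$ with $j>t$, a second edge of weight $2W$ is cut. Otherwise $A$ cuts the path $g_1z_1\cdots z_mg_m$, and it also cuts a rung, because $A\ne R_{t+1}$. An end rung costs $W+1$, and an inner rung together with an edge of the path costs at least $W+1$. This proves the claim.

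We now show by induction that step $t<m$ splits $R_t$ into $\{g_t,z_t\}$ and $R_{t+1}$. Splitting an earlier part $\{g_j,z_j\}$ has increment $2W+1+O(1/M)$. For a split of $R_t$, let $A$ be the side without $g_t$. The increment is $\phi(A)+O(1/|g_t|)$, and there are two cases:

- If $g_{t+1}\notin A$, then $|A|=O(|g_{t+1}|/M)$ and $E(A)\ge1$, so the increment is $\Omega(M/|g_{t+1}|)$.
- If $g_{t+1}\in A$, the increment is $(E(A)+O(1/M))/|g_{t+1}|$.

By the claim, $A=R_{t+1}$ is the unique best choice for large $M$.

After $k-2$ steps the parts are the $m$ rungs. The last step must isolate some $z_j$, so $SB_k\ge2W+1$. Let $\mathcal S$ consist of the singletons $\{g_t\}$ and the set $Z=\{z_1,\dots,z_m\}$. Then

$$cost(\mathcal S)=\frac{2W+m}m+O(1/M).$$

Taking first $W$ and then $M$ large gives the stated ratio.

As $M\to\infty$, the matrix $\tilde Q$ tends to $0_m\oplus Q_Z$, where $Q_Z$ is the principal submatrix of $Q$ on $Z$. This submatrix is positive definite and irreducible, with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, its smallest eigenvalue is simple and has a positive unit eigenvector $\psi$. The limit matrix thus has a gap after its $k$th eigenvalue, and $VV^T\to I_m\oplus\psi\psi^T$. The diagonal of this limit is positive. Normalizing it to 1 shows that $\hat P$ tends to the partition matrix of $\mathcal S$. □

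By Theorems 1 and 2, the worst-case ratio of SB is exactly $k-1$. On the ladder with $M$ large, grouping vertices whose cosine exceeds $\cos(\pi/8)$, the threshold used in [1], produces $\mathcal S$.

### B. Graphs With Strong Spectral Structure

In [1], a graph is regarded as well structured if its first $k$ eigenvalues are small relative to a later one. The direct method gained most on such graphs. One might expect exact splits to remove this advantage, since the clusters are then so pronounced. In the worst case they do not.

*Theorem 3:* There is an absolute constant $\kappa>0$ with the following property. For every sufficiently large $k$ and every $\eta>0$, some graph satisfies

$$\lambda_k\le\eta\,\lambda_{k+1},\qquad OPT_k\le\Bigl(1+\frac3k\Bigr)\sum_{i=1}^k\lambda_i,\qquad SB_k\ge\kappa\,k\,OPT_k>0.$$

*Proof:* Take a star with center $z$ and leaves $1,\dots,k$. The center has rational size $\delta\le k^{-3}$. Leaf $i$ has size $s_i=(i+250)^{-3}$, and its edge has weight $is_i$, so that $\phi(\{i\})=i$. The total edge weight $T$ satisfies

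$$s_1\le T\le\sum_{i\ge1}(i+250)^{-2}\le1/250.$$

Deleting the row and column of $z$ from $\tilde Q$ leaves $\mathrm{diag}(1,\dots,k)$. By Cauchy interlacing, $\lambda_k\le k$ and $\sum_{i\le k}\lambda_i\ge k(k-1)/2$. Also $\lambda_{k+1}\ge\tilde Q_{zz}=T/\delta$, which gives the first assertion for small $\delta$. Placing $z$ with leaf 1, and every other leaf alone, gives

$$OPT_k\le T/s_1+k(k+1)/2=k(k+1)/2+O(1).$$

The second assertion follows for large $k$.

We claim that step $i$ of SB splits off leaf $i$ whenever $2i+250\le k$. By induction, the only part that can be split is $P=\{z,i,\dots,k\}$. Let $(A,B)$ be an optimal split with $z\in B$, and use the notation of Lemma 2. Since $E(B)=E(P)+E(A)$, equality holds in (8) for $S=A$. Hence $h(A)=0$.

Let $j$ be the least index in $A$. Then $\phi(A)\ge j$ and $|A|\ge s_j$. Since $\sigma>0$ and $h(\{j\})\ge0$, formula (7) forces $A=\{j\}$. Put $x=i+250$. The inequality $h(\{i\})\ge0=h(\{j\})$ gives

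$$j-i\le\frac\sigma p\,(s_i-s_j)\le\frac{3\sigma}{p\,x^4}\,(j-i).\tag{11}$$

The leaves $i+1,\dots,i+x$ belong to $P$, and each has size at least $(2x)^{-3}$. Thus $p>p-s_i\ge1/(8x^2)$. Comparing with the split that removes leaf $i$, we find

$$\sigma\le i+\frac T{p-s_i}\le x+\frac{8x^2}{250}\le\frac{9x^2}{250}.$$

Therefore $3\sigma/(px^4)\le216/250<1$, and (11) forces $j=i$. This proves the claim.

After these steps, every leaf still with $z$ has size at most $8/k^3$. The final partition has $k$ parts on $k+1$ vertices, so the part containing $z$ holds at most one leaf. Its size is at most $9/k^3$, and it cuts the edge to leaf 1. Hence $SB_k\ge s_1k^3/9$, while $OPT_k\le k^2$ for large $k$. □

The mechanism differs from that of the ladder. No cluster is sliced here. Instead, the edges cut early stay attached to a part that keeps shrinking.

## V. Two Variants

In this section the instance is a graph. For $S\subseteq P$, let $E_P(S)$ be the weight of the edges between $S$ and $P\setminus S$.

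### A. Splitting Induced Subgraphs

A simple way to reuse a two-way partitioner is to hand it the subgraph induced by a part. Let

$$\gamma(P)=\min_{(A,B)}E_P(A)\Bigl(\frac1{|A|}+\frac1{|B|}\Bigr)$$

be the optimal two-way cost of that subgraph. Algorithm **ISB** repeatedly takes a part with smallest $\gamma$ and applies a split attaining it. Write $ISB_k$ for the cost (1) of its $k$-way partition. The upper bound below follows the method of Tanaka [13]. The lower bound shows that exponential growth actually occurs.

*Theorem 4:* On every graph, $ISB_k\le(2^{k-1}-1)\,OPT_k$. For every $k\ge3$ and $\varepsilon>0$, some graph has $ISB_k>(2^{k-2}-\varepsilon)\,OPT_k$. The lower bound holds under any rule for selecting the part to be split.

*Proof:* Let $\gamma_j$ be the value used at step $j$, when there are $j$ parts. Every subset $X$ of a current part $P$ satisfies $E_P(X)\ge\gamma_j|X|(1-|X|/|P|)$. Let $S_1,\dots,S_k$ be an optimal partition. Since $E(S_i)\ge\sum_PE_P(S_i\cap P)$,

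$$\phi(S_i)\ge\gamma_j\Bigl(1-\sum_P\frac{|S_i\cap P|^2}{|S_i|\,|P|}\Bigr)\ge\gamma_j\Bigl(1-\sum_P\frac{|S_i\cap P|}{|P|}\Bigr).$$

Summing over $i$ gives $(k-j)\gamma_j\le OPT_k$.

Suppose that step $j$ splits $P$ into $A$ and $B$, with sizes $p,a,b$. Let $Z\subseteq A$ have size $z$, and let $w$ be the weight between $Z$ and $B$. Then

$$\gamma_j\frac{ab}p-w+E_A(Z)=E_P(A\setminus Z)\ge\gamma_j\frac{(a-z)(b+z)}p.$$

Since $E_P(Z)=E_A(Z)+w$, it follows that

$$E_P(Z)\le2E_A(Z)+\gamma_j\,z\,(b-a+z)/p.\tag{12}$$

Let $K(P)$ be the sum of $E_P(Z)/|Z|$ over the final parts $Z\subseteq P$. Let $n_A$ and $n_B$ be the numbers of final parts in $A$ and $B$. Divide (12) by $z$ and sum over the final parts, using the symmetric inequality in $B$. This gives

$$K(P)\le2K(A)+2K(B)+\gamma_j\Bigl(1+\frac{(n_A-n_B)(b-a)}p\Bigr).$$

The coefficient of $\gamma_j$ is at most $n_A+n_B-1\le k-j$, so the last term is at most $OPT_k$. The part split at step $j$ has depth at most $j-1$, and $K$ vanishes on final parts. Hence

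$$ISB_k=K(\mathcal V)\le\sum_{j=1}^{k-1}2^{j-1}\,OPT_k.$$

For the lower bound, let $m=k-1$, and let $W$ and $M$ be positive integers. Take a path $g_1\cdots g_m$ with $|g_t|=M^{m+1-t}$ and edge weights $2^mW$. Add two vertices $y$ and $z$ of size 1. Join $y$ to $g_m$ with weight $W+2$. Join $z$ to each $g_t$ with weight $w_t$, where

$$w_t=2^{m-1-t}W\quad(t<m),\qquad w_m=W+1.$$

Then $\sum_{j>t}w_j=w_t+1$ for $t<m$.

Let $M$ be large. We show by induction that step $t<m$ splits off $g_t$ alone. The only part that can be split is $P=\{g_t,\dots,g_m,y,z\}$, which induces a connected subgraph. By the size comparison in the proof of Theorem 2, the side $A$ without $g_t$ must contain $g_{t+1}$ and, subject to this, must minimize $E_P(A)$. Cutting a second path edge is too expensive, so $A$ contains $g_{t+1},\dots,g_m$, and hence $y$. It contains $z$ because $w_t<\sum_{j>t}w_j$.

The last step splits $\{g_m,y,z\}$. Separating $\{z\}$, $\{y,z\}$, or $\{y\}$ has induced cost $W+1$, $W+3/2$, or $W+2$ respectively, up to $O(1/M)$. So ISB isolates $z$, and

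$$ISB_k\ge E(\{z\})=2^{k-2}W+1.$$

Isolating $y$ instead shows that $OPT_k\le W+2+O(1/M)$. Take first $W$ and then $M$ large. At no step was there a choice of part. □

### B. The Cluster-Ratio Metric

Yeh, Cheng, and Lin [5] proposed a different k-way generalization of the ratio cut:

$$cr(\mathcal P)=\frac{C(\mathcal P)}{D(\mathcal P)},\qquad C(\mathcal P)=\frac12\sum_iE(P_i),\qquad D(\mathcal P)=\sum_{i<j}|P_i|\,|P_j|.$$

The two metrics are compared in [1]. After scaling they agree for $k=2$, and in expectation on random graphs. They behave very differently under successive bipartitioning.

*Theorem 5:* On any graph, start from $\{\mathcal V\}$ and apply $k-1$ times the split that minimizes $cr$ of the resulting partition. The result is within a factor 6 of the minimum of $cr$ over $k$-way partitions.

*Proof:* Let $S_1,\dots,S_k$ be an optimal partition, numbered so that $E(S_1)\le\cdots\le E(S_k)$. Let $C^*$ and $D^*$ be its values, and put $r=C^*/D^*$. Let $C_j$ and $D_j$ be the values for the algorithm's $j$-way partition, so that $C_1=D_1=0$. Splitting $X$ from a part $P$ adds $E_P(X)$ to $C$ and $|X|\,|P\setminus X|$ to $D$.

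Suppose first that $D_j\le D^*/2$. Summing over all pieces $X=S_i\cap P$, where $P$ ranges over the current parts, we have

$$\sum E_P(X)\le2C^*,\qquad \sum|X|\,|P\setminus X|\ge2(D^*-D_j)\ge D^*.$$

Empty pieces and whole parts contribute to neither sum. Hence some split has $E_P(X)\le2r\,|X|\,|P\setminus X|$. Since $D_j$ increases with $j$, the steps of this kind come first. By induction, $cr\le2r$ after each of them.

For the steps with $D_j>D^*/2$ we use the counting argument known from the minimum k-cut [6], [8]. One of $S_1,\dots,S_j$ is not a union of current parts, since otherwise there would be more than $j$ parts. This set defines a split that adds at most $E(S_j)$ to $C$. Step $j$ therefore raises $cr$ by at most $2E(S_j)/D^*$. These increases total at most $4C^*/D^*=4r$. □

## VI. Conclusion

With optimal splits, successive bipartitioning loses a factor of at most $k-1$ under the k-way ratio-cut metric, and no smaller factor holds in general. A loss of this order can occur even when the spectrum shows $k$ clear clusters. The treatment of previously cut edges matters greatly, since discarding them raises the worst case on graphs from linear to exponential. Under the cluster ratio on graphs, the loss is bounded independently of $k$.

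The assumption of exact splits in Theorem 1 cannot simply be relaxed to a small relative error. Take a 4-cycle $g_1z_1z_2g_2$ with $|g_i|=M$ and $|z_i|=1$. Give $g_1g_2$ weight $W^2$, give $z_1z_2$ weight $W$, and give the other two edges weight 1. For large $M$, the split $\{g_1,z_1\},\{g_2,z_2\}$ is within a factor $1+O(1/W)$ of optimal. Yet each of its 3-way refinements costs more than $W$, while $OPT_3\le1+O(W^2/M)$. We leave open whether a heuristic split can be repaired efficiently so that a bound linear in $k$ survives. The best constants in Theorems 4 and 5 are also open.
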